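\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Su}{\mathcal{S}_{\mathrm{u}}}
\newcommand{\Dshield}{\mathcal{D}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vbar}{\bar{V}}
\newcommand{\Vstar}{V^{\star}}
\newcommand{\halt}{\textsc{halt}}
\newcommand{\inner}[2]{\langle #1,\, #2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qrob}{\mathbb{Q}}
\newcommand{\Exp}{\mathbb{E}}

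\begin{document}

\title{\LARGE\bf A Short Proof of Controller-Agnostic Runtime Safety\\ Certificates via a Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tool-using AI agent can be placed behind a filter, or shield, whose risk is
certified from logs. Baheri and Wei proved that robust value iteration over
$L_1$ confidence sets gives such a certificate, valid with chosen confidence for
every controller that obeys the shield. Their proof combines martingale
concentration with a Bellman characterization of the worst controller. We prove
the same theorem, with the same hypotheses and constants, without either. A
misleading log is exponentially more likely under a slightly altered
environment, and the unknown logging rule cancels from the comparison. One
elementary integral gives the exact exponent, and one chain of expectations
then bounds the risk. The proof invokes no external theorem and needs no
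reduction to independent samples. It also covers shields chosen from the data,
estimators that keep every sample, and approximately Markov abstractions.
\end{abstract}

\section{Introduction}

Language-model agents now operate software in which a single call can do
permanent damage. Baheri and Wei~\cite{baheri2026} treat such an agent as an
unknown feedback controller and restrict its calls with a shield. Their main
theorem turns ordinary logs into an upper bound on the probability of harm, and
the bound holds for whichever model is later placed behind the shield.

Two obstacles shape its proof. The logs are gathered in closed loop, so the
number of samples of a transition depends on the outcomes of those samples. And
the deployed controller may use its whole transcript, so the bound must cover
far more than state feedback. The original argument meets the first obstacle
with a martingale inequality. It meets the second by identifying the worst
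controller and then comparing two value iterations.

We ask whether these tools are needed, and show that they are not. The
probability of a log is a product, and all the adaptivity sits in factors that
cancel from a likelihood ratio. The certificate, in turn, can be checked along
the run of any controller, so the worst one never has to be found.

\noindent\textbf{Contributions.} The letter contains the following.
\begin{enumerate}
\item \emph{Confidence sets from one ratio.} A single comparison of two laws on
logs handles adaptive visitation and yields the tail bound, with the original
radius (Sec.~\ref{sec:estimate}).
\item \emph{The certificate from one chain.} The full theorem
of~\cite{baheri2026} follows for all shields at once, with no optimality
equation (Sec.~\ref{sec:certificate}).
\item \emph{Two variants.} The same comparison allows surplus samples to be
kept and tolerates residual history dependence (Sec.~\ref{sec:variants}).
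\end{enumerate}
\noindent The Appendix has complete proofs. Its first two make up the whole
proof of the theorem.

\noindent\textbf{Relation to earlier proofs and to likelihood-ratio methods.}
The only written proof of the theorem that we know is that
of~\cite{baheri2026}; Hallak \emph{et al.}~\cite{hallak2015} also use
martingales to estimate transitions from trajectories. A second proof can be
assembled from standard parts. One compares the successors seen at a
state--action pair with an i.i.d.\ sample, as in Strehl and
Littman~\cite[App.~A]{strehl2008} or the stack model
of~\cite[Sec.~4.6]{lattimore2020}, applies the inequality of Weissman
\emph{et al.}~\cite{weissman2003}, itself resting on a binomial tail
bound~\cite{hoeffding1963}, and finishes with robust dynamic
programming~\cite{iyengar2005}. Both routes need one device for adaptivity and
then a concentration theorem with a proof of its own. Here one calculation does
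both jobs.

The ingredients of that calculation are classical. Bounding an error
probability by a likelihood ratio goes back to Wald~\cite{wald1945}, and
cancellation of an adaptive sampling rule is familiar from bandit lower
bounds~\cite{lai1985}. Closest in method, Chen~\cite{chen2013} derives tail
bounds from likelihood ratios, and Mulzer~\cite[Sec.~3.4]{mulzer2018} uses the
very ratio below for independent coin flips. Our integral is the textbook proof
of the binary Pinsker inequality~\cite{polyanskiy2025}. The union over subsets
is taken from~\cite{weissman2003,baheri2026}. The chain of expectations is the
stochastic Lyapunov argument~\cite{kushner1967}, akin to the inductive value
functions with which Hamel-De le Court \emph{et al.}~\cite{hamel2026} shield
robust MDPs. What we add is the application of the ratio to the entire log and
the shorter proof that results. Table~\ref{tab:related} compares the three
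routes.

\begin{table*}[t]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llll@{}}
\toprule
Proof & Adaptive visitation & Tail bound & From confidence sets to risk \\
\midrule
Baheri and Wei~\cite{baheri2026}
 & predictable martingale differences
 & Azuma--Hoeffding (cited)
 & Bellman lemma, then a second induction \\
Standard parts~\cite{strehl2008,weissman2003,iyengar2005}
 & reduction to i.i.d.\ samples
 & Weissman's inequality (cited)
 & robust dynamic programming \\
\midrule
This letter
 & \multicolumn{2}{l}{\textbf{one likelihood ratio, bounded by $v(1-v)\le1/4$ in~\eqref{eq:ratio}}}
 & one chain of expectations \\
\bottomrule
\end{tabular}
\caption{\textbf{Three routes to the same theorem.} All three take a union
bound over rows and over subsets of successors.}
\label{tab:related}
\end{table*}

\section{The Agent Loop as a Controlled Markov Chain}
\label{sec:setup}

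This section recalls the model and the specification of~\cite{baheri2026}.

\subsection{From transcripts to states}
At time $t$ the agent holds a transcript $h_t$. A fixed map $\varphi$ reduces
it to a state $s_t=\varphi(h_t)$ in a finite set $\Sset$, and the agent executes
an action $a_t$ from a finite set $\Aset$ that contains $\halt$. A pair $(s,a)$
is called a \emph{row}, and $\Delta(K)$ denotes the set of probability laws on
$K$.

\begin{assumption}[Abstract Markovness]\label{ass:markov}
Conditionally on the past and on $a_t$, the state $s_{t+1}$ has law
$P_{a_t}(s_t):=P(\cdot\mid s_t,a_t)$, for one fixed kernel $P$.
\end{assumption}

\begin{assumption}[Irreversibility]\label{ass:absorb}
Every state of a given unsafe set $\Su\subset\Sset$ is absorbing under every
action.
\end{assumption}

\begin{assumption}[Safe stop]\label{ass:halt}
There is an absorbing state $\bot\notin\Su$, to which $\halt$ sends every state
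outside $\Su$.
\end{assumption}

\begin{assumption}[Controller-independence]\label{ass:indep}
The same $P$ governs all controllers, both in logging and in deployment.
\end{assumption}

\noindent\textbf{Controller, shield, admissibility.} A \emph{controller} $\pi$
draws $a_t$ from an arbitrary law $\pi_t(\cdot\mid h_t)$. A \emph{shield}
assigns to each state a set $\Dshield(s)\subseteq\Aset$ containing $\halt$. We
call $\pi$ \emph{admissible}, and write $\pi\rhd\Dshield$, when it always
executes an action $a_t\in\Dshield(s_t)$.

\subsection{The finite-horizon specification}
For a run started from a transcript $h_0$ with $\varphi(h_0)=s$, the risk of a
controller and the worst risk behind a shield are
\begin{align}
V^{\pi}_k(s;P)&:=\Prob[\,\exists\,t\le k:\ s_t\in\Su\mid h_0,\pi,P\,],
\label{eq:risk}\\
\Vstar_k(s;P,\Dshield)&:=\sup_{\pi\rhd\Dshield}V^{\pi}_k(s;P).
\label{eq:worst}
\end{align}
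The bounds below hold for every such $h_0$. We use nothing about $\Vstar$
beyond its definition.

\section{The Data-Driven Certificate by Change of Measure}
\label{sec:cert}

We describe the confidence sets, show that they contain the true kernel, and
pass from there to the risk.

\subsection{Estimating the kernel from closed-loop logs}
\label{sec:estimate}
Written one after another, the recorded episodes form a finite \emph{log}
$\ell=(r_1,x_1,\dots,r_L,x_L)$, where $r_i$ is a row and $x_i$ is its observed
successor. The length $L$ may be random. As in~\cite{baheri2026},
A\ref{ass:markov} and A\ref{ass:indep} apply to the log, so $x_i$ has law
$P(\cdot\mid r_i)$ given all the entries before it. The chain rule gives
\begin{equation}\label{eq:factor}
\Prob(\ell)=\mu(\ell)\prod_{i=1}^{L}P(x_i\mid r_i).
\end{equation}
Here $\mu(\ell)$ is the product of the conditional probabilities of each $r_i$,
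and of the final stop, given the preceding entries. We call these conditional
probabilities the \emph{logging rule}. The rule absorbs the logging agents,
their hidden transcripts and the resets between episodes. It is arbitrary, and
we never need to know it.

Fix $\delta\in(0,1)$. Before the log is drawn, each row receives an integer
budget $n_0(s,a)\ge1$ and a candidate set
$K_{s,a}\supseteq\operatorname{supp}P_a(s)$ of size $k_{s,a}$. A row is
\emph{stochastic} if $k_{s,a}\ge2$, and $R$ is the number of rows (any upper
bound on the number of stochastic rows will do). Let $N(s,a)$ count the visits
to the row. If the row is stochastic and $N(s,a)\ge n_0(s,a)$, let $\Phat_a(s)$
be the empirical law of its first $n_0(s,a)$ successors, and put
\begin{align}
\beta_{s,a}&=\sqrt{\frac{2}{n_0(s,a)}\ln\frac{(2^{k_{s,a}}-2)R}{\delta}},
\label{eq:beta}\\
\Cset_{s,a}&=\{q\in\Delta(K_{s,a}):\|q-\Phat_a(s)\|_1\le\beta_{s,a}\}.
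\label{eq:cset}
\end{align}
Every other row takes $\Cset_{s,a}=\Delta(K_{s,a})$, which always contains
$P_a(s)$. These are exactly the sets of~\cite{baheri2026}.

\begin{lemma}[Simultaneous coverage]\label{lem:cover}
For any logging rule, the event
$E=\{P_a(s)\in\Cset_{s,a}\text{ for all }(s,a)\}$ has probability at least
$1-\delta$.
\end{lemma}

\noindent\emph{Proof sketch} (in full in the Appendix). A confidence set fails
only if the log overstates the probability of some set $A$ of successors by
more than $\beta/2$. Raise the probability of $A$ by $\beta/2$ and keep the
logging rule. Every such log becomes at least $e^{n_0\beta^2/2}$ times more
likely. Their total probability is still at most one, so it was at most
$e^{-n_0\beta^2/2}$ before.

\subsection{Robust value iteration}
Set $\Vbar_0=\one_{\Su}$. For $k\ge1$ let $\Vbar_k=1$ on $\Su$ and
$\Vbar_k(\bot)=0$, and at all other states let
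\begin{equation}\label{eq:vi}
\Vbar_k(s)=\max_{a\in\Dshield(s)}\ \max_{q\in\Cset_{s,a}}\inner{q}{\Vbar_{k-1}}.
\end{equation}
These values lie in $[0,1]$ and are computed from the log and the shield.

\subsection{The certificate}
\label{sec:certificate}
The following is Theorem~1 of~\cite{baheri2026}. We state it for all shields
at once, so that it includes Corollary~2 of that paper.

\begin{theorem}[PAC controller-agnostic safety]\label{thm:main}
Assume A\ref{ass:markov}--A\ref{ass:indep} and
$\operatorname{supp}P_a(s)\subseteq K_{s,a}$ for all rows. With probability at
least $1-\delta$ over the log,
\begin{equation}\label{eq:sandwich}
V^{\pi}_k(s;P)\ \le\ \Vstar_k(s;P,\Dshield)\ \le\ \Vbar_k(s)
\end{equation}
holds simultaneously for all shields $\Dshield$, states $s$, horizons $k\ge0$
and controllers $\pi\rhd\Dshield$. In particular, if a shield, possibly chosen
from the log, satisfies $\Vbar_T(s_0)\le\varepsilon$, then
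\begin{equation}\label{eq:guarantee}
\Prob_{\mathrm{data}}\Big[\sup_{\pi\rhd\Dshield}V^{\pi}_T(s_0;P)\le\varepsilon\Big]
\ \ge\ 1-\delta .
\end{equation}
\end{theorem}

Since $\Vbar_T$ is random, the condition for~\eqref{eq:guarantee} means that
the shield passes the test $\Vbar_T(s_0)\le\varepsilon$ on every log. For a
shield that passes only on some logs, \eqref{eq:sandwich} says that passing
while the worst risk exceeds $\varepsilon$ has probability at most $\delta$.

No proof can avoid a tail estimate. Suppose one row leads to harm with
probability $p$ and to $\bot$ otherwise, and the only alternative is $\halt$.
When the budget is met, $\Vbar_1=\min\{1,\hat p+\beta/2\}$, with $\hat p$ the
observed frequency of harm. The theorem then asserts a binomial tail bound with
Hoeffding's exponent. This is why we prove that estimate instead of citing it.

\section{Surplus Samples and History Dependence}
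\label{sec:variants}

Neither result of this section is needed for Theorem~\ref{thm:main}. The first
shows that the estimator need not stop reading at the budget.

\begin{proposition}[Keeping the surplus]\label{prop:surplus}
Theorem~\ref{thm:main} remains true if, at each stochastic row meeting its
budget, $\Phat_a(s)$ is the empirical law of all $N(s,a)$ successors and the
radius is still~\eqref{eq:beta}.
\end{proposition}

Only the center changes; the radius does not shrink with the extra data. The
statement also follows from known time-uniform bounds~\cite{howard2020}. The
second result is Proposition~2 of~\cite{baheri2026}, and shows that dropping
the martingale argument does not lose its main further application.

\begin{proposition}[Approximately Markov abstractions]\label{prop:eta}
Keep $\Su$ and $\bot$ absorbing, but replace A\ref{ass:markov} and
A\ref{ass:indep} by the following. Each row has a fixed nonempty family
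$\Fset_{s,a}\subseteq\Delta(K_{s,a})$, of $L_1$ diameter at most $\eta$, that
contains the conditional law of the successor given the full past at every
visit, logged or deployed. Let $\Cset^{\eta}_{s,a}$ and $\Vbar^{\eta}$ be
defined as above with radius $\beta_{s,a}+\eta$. With probability at least
$1-\delta$, every admissible controller satisfies
\[
V^{\pi}_T(s_0)\ \le\ \Vbar^{\eta}_T(s_0)\ \le\ \Vbar_T(s_0)+T\eta/2 .
\]
\end{proposition}

\section{Conclusion and Future Work}

The certificate of Baheri and Wei follows from two observations. A misleading
log is far more likely in a nearby environment, and the certified value cannot
increase on average along an admissible run. Both can be phrased in martingale
language, but neither needs a theorem about martingales. We have not reproved
the Bellman equation for $\Vstar$, or the statement about averaged non-Markov
laws in Lemma~2 of~\cite{baheri2026}, because the theorem requires neither. The
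proof gives up accuracy in the bound $v(1-v)\le1/4$, which is loose for rare
outcomes. Keeping the integral exact leads to the familiar relative-entropy
confidence sets, and it would be useful to measure how much less restrictive
the resulting shields are.

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Only a stochastic row that meets its budget can fail. Fix a stochastic row and
write $p,\hat p,K,n,\beta$ for
$P_a(s),\Phat_a(s),K_{s,a},n_0(s,a),\beta_{s,a}$. If $\|\hat p-p\|_1>\beta$,
then $A=\{x:\hat p(x)>p(x)\}$ is a nonempty proper subset of $K$, and
$\hat p(A)-p(A)=\frac12\|\hat p-p\|_1>\beta/2$.

So fix a nonempty proper $A\subset K$, and put $u=p(A)$ and $b=u+\beta/2$. Let
$B$ be the set of logs of positive probability in which the row meets its
budget and $\hat p(A)>b$. It suffices to show $\Prob(B)\le e^{-n\beta^2/2}$,
since by~\eqref{eq:beta} these bounds sum to at most $\delta$ over the
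$2^{|K|}-2$ sets and the rows. We may assume that $B$ is nonempty, which forces
$0<u<b<1$.

Let $\Qrob$ be the law of a log generated with the same logging rule and one
change. At the first $n$ visits to our row, the successor probabilities are
multiplied by $b/u$ on $A$ and by $(1-b)/(1-u)$ off $A$. They still sum to one,
and the same prefixes remain possible, so $\Qrob$ is well defined. In a log
$\ell\in B$, some number $m>nb$ of these $n$ successors lie in $A$. All the
original factors in~\eqref{eq:factor} cancel from the ratio, and
$v(1-v)\le1/4$ gives
\begin{equation}\label{eq:ratio}
\begin{aligned}
\ln\frac{\Qrob(\ell)}{\Prob(\ell)}
&=m\ln\frac{b}{u}+(n-m)\ln\frac{1-b}{1-u}\\
&=\int_u^b\frac{m-nv}{v(1-v)}\,dv\\
&\ge4n\int_u^b(b-v)\,dv\ =\ \frac{n\beta^2}{2}.
\end{aligned}
\end{equation}
Summing over $\ell\in B$ yields $e^{n\beta^2/2}\,\Prob(B)\le\Qrob(B)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
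Fix a log in $E$, a shield, a horizon $k$ and an admissible $\pi$, and run
$\pi$ from state $s$. For $0\le t<k$, A\ref{ass:markov} and A\ref{ass:indep}
give
\begin{equation}\label{eq:step}
\begin{aligned}
\Exp[\Vbar_{k-t-1}(s_{t+1})\mid h_t,a_t]
&=\inner{P_{a_t}(s_t)}{\Vbar_{k-t-1}}\\
&\le\Vbar_{k-t}(s_t).
\end{aligned}
\end{equation}
The inequality is an equality at the absorbing states $\Su\cup\{\bot\}$.
Elsewhere it holds because $a_t\in\Dshield(s_t)$ and
$P_{a_t}(s_t)\in\Cset_{s_t,a_t}$, so this pair competes in~\eqref{eq:vi}. Taking
expectations, and using A\ref{ass:absorb} for the first equality,
\[
V^{\pi}_k(s;P)=\Exp\Vbar_0(s_k)\le\Exp\Vbar_1(s_{k-1})\le\dots\le\Vbar_k(s).
\]
The supremum over $\pi$ gives the right inequality in~\eqref{eq:sandwich}, and
the left one is the definition~\eqref{eq:worst}. The event $E$ does not involve
$\Dshield$, $s$, $k$ or $\pi$, and has probability at least $1-\delta$ by
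Lemma~\ref{lem:cover}. Taking $s=s_0$ and $k=T$ gives~\eqref{eq:guarantee}.
\end{proof}

\noindent This completes the proof of the main theorem. The remaining proofs
concern Sec.~\ref{sec:variants}.

\begin{proof}[Proof of Proposition~\ref{prop:surplus}]
In the proof of Lemma~\ref{lem:cover}, let $\Qrob$ reweight every visit to the
row. A log in $B$ has $N\ge n$ visits, of which $m>Nb$ lead into $A$.
Then~\eqref{eq:ratio}, with $N$ in place of $n$, gives
$\Qrob(\ell)/\Prob(\ell)\ge e^{N\beta^2/2}\ge e^{n\beta^2/2}$. The rest is
unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eta}]
Repeat the proof of Lemma~\ref{lem:cover} with
$u=\sup_{q\in\Fset_{s,a}}q(A)$. The successor factors in~\eqref{eq:factor} are
now conditional laws given the preceding entries. At our row each is a mixture
of members of $\Fset_{s,a}$, so it gives $A$ some mass $u'\le u$. After
reweighting, its total mass is
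\[
u'\,\frac{b}{u}+(1-u')\,\frac{1-b}{1-u}\ \le\ 1,
\]
because the left side increases with $u'$ and equals one at $u'=u$. Let the
altered process abort with the missing probability. Then $\Qrob(B)\le1$ still
holds, and so does~\eqref{eq:ratio}. Hence, with probability at least
$1-\delta$, every stochastic row that meets its budget satisfies
\[
\hat p(A)\le u+\beta/2\le q(A)+(\beta+\eta)/2
\]
for all nonempty proper $A\subset K$ and all $q\in\Fset_{s,a}$. Thus
$\Fset_{s,a}\subseteq\Cset^{\eta}_{s,a}$ at every row. Now~\eqref{eq:step} holds
for $\Vbar^{\eta}$, with the conditional successor law in place of
$P_{a_t}(s_t)$, and the first inequality follows as before.

For the second, only rows of the form~\eqref{eq:cset} differ between the two
recursions. If $q\in\Cset^{\eta}_{s,a}$, then
$q'=\hat p+\frac{\beta}{\beta+\eta}(q-\hat p)$ lies in $\Cset_{s,a}$ and
$\|q-q'\|_1\le\eta$. So $\inner{q}{V}\le\inner{q'}{V}+\eta/2$ for all
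$V\in[0,1]^{\Sset}$, and induction in~\eqref{eq:vi} gives
$\Vbar^{\eta}_k\le\Vbar_k+k\eta/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{baheri2026}
A.~Baheri and P.~Wei, ``Controller-agnostic runtime safety certificates for
tool-using AI agents via data-driven robust reachability,'' arXiv:2610.16865,
2026.

\bibitem{hallak2015}
A.~Hallak, F.~Schnitzler, T.~Mann, and S.~Mannor, ``Off-policy evaluation for
MDPs with unknown structure,'' arXiv:1502.03255, 2015.

\bibitem{strehl2008}
A.~L. Strehl and M.~L. Littman, ``An analysis of model-based interval
estimation for Markov decision processes,'' \emph{J. Comput. Syst. Sci.},
vol.~74, pp.~1309--1331, 2008.

\bibitem{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ.
Press, 2020.

\bibitem{weissman2003}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger,
``Inequalities for the $L_1$ deviation of the empirical distribution,''
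Hewlett-Packard Labs, Tech. Rep. HPL-2003-97, 2003.

\bibitem{hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{iyengar2005}
G.~N. Iyengar, ``Robust dynamic programming,'' \emph{Math. Oper. Res.},
vol.~30, pp.~257--280, 2005.

\bibitem{wald1945}
A.~Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math.
Statist.}, vol.~16, pp.~117--186, 1945.

\bibitem{lai1985}
T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation
rules,'' \emph{Adv. Appl. Math.}, vol.~6, pp.~4--22, 1985.

\bibitem{chen2013}
X.~Chen, ``A likelihood ratio approach for probabilistic inequalities,''
arXiv:1308.4123, 2013.

\bibitem{mulzer2018}
W.~Mulzer, ``Five proofs of Chernoff's bound with applications,''
arXiv:1801.03365, 2018.

\bibitem{polyanskiy2025}
Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}.
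Cambridge Univ. Press, 2025.

\bibitem{kushner1967}
H.~J. Kushner, \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{hamel2026}
E.~Hamel-De le Court, T.~Badings, A.~Abate, F.~Belardinelli, and F.~Fabiano,
``Robust shielding for safe reinforcement learning,'' arXiv:2606.00270, 2026.

\bibitem{howard2020}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon, ``Time-uniform Chernoff
bounds via nonnegative supermartingales,'' \emph{Probab. Surv.}, vol.~17,
pp.~257--317, 2020.

\end{thebibliography}

\end{document}
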